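# Collaborative Recommendation: An Analysis of Repeated Attack Profiles

Claude

*Autonomous unpublished manuscript*

An attacker who can open a limited number of accounts in a recommender system must decide how many of them should share a profile. We determine the best choice, and the best reply to it, for nearest-neighbour recommendation when a fraction $\beta<1/2$ of the accounts are fake. Against a majority vote of $k$ neighbours ($k$ odd), the uniquely optimal attack enters every profile $(k+1)/2$ times. We compute its effect exactly, and find that it *increases* with $k$. The vote can be repaired by changing how ranks are weighted. The least worst-case error of any rank weighting is $k^{-(1-2\beta)/(2-2\beta)+o(1)}$, and the weights $1,\frac12,\frac13,\ldots$ attain it for all $\beta$ at once. Among all monotone voting rules the least error is $k^{-1/2}e^{\Theta(\sqrt{\ln k})}$, attained by a majority of majorities. These quantities depend on neither the population of users nor the similarity measure.

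Categories and Subject Descriptors: H.3.3 [**Information Search and Retrieval**]: Information Filtering

General Terms: Reliability, Security, Theory

Additional Key Words and Phrases: Collaborative recommendation, nearest neighbours, repeated profiles, robustness

## 1. INTRODUCTION

A collaborative recommender advises a customer by consulting the customers who most resemble her. Since anyone can register, some of those consulted may have been invented in order to promote or suppress a product.

O'Mahony et al. [2004] (hereafter: OHKS) studied this threat in two ways. In their theory, each fake profile is an independent draw from the population of genuine users. The resulting error of a $k$-Nearest Neighbours ($k$-NN) vote is a binomial tail [OHKS, Theorem 3.2], which vanishes exponentially in $k$ when the fakes are a minority. Their first product nuke experiment, however, inserts many copies of one profile.

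The gap between these two attackers suggests a question. Suppose that fake profiles are still drawn from the population, but may be entered repeatedly, with every copy counting towards the size of the attack. How often should each be repeated, and how should the neighbours' votes then be counted?

There are two sides to this question. The first concerns *attack*. Repetition gives a profile more votes when it is retrieved, but leaves fewer distinct profiles to be retrieved. We resolve this trade-off exactly, over all mixtures of repetition counts. The second concerns *defence*. It turns out that enlarging the neighbourhood does not help, but that spreading the vote over many scales of rank does. We find the best achievable rates, both for weighted votes and for arbitrary monotone rules.

Section 2 introduces the model. Section 3 finds the optimal attack, and shows that no other way of choosing profiles without seeing the database can guarantee more. Section 4 finds the optimal defences. Related work is described in Sections 3.4 and 4.2, and open issues in Section 5. The longer proofs appear in the appendices.

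## 2. REPETITION AND COLLABORATIVE RECOMMENDATION

Consider a product that nobody likes, a majority vote of three neighbours, and an attacker who owns one account in ten. If the fake profiles are all drawn independently, the product is recommended to 2.8% of customers. Now let the attacker draw half as many profiles and enter each twice. Only one distinct profile in 19 is fake, but the attack succeeds whenever either of the two nearest distinct profiles is fake. The product is recommended to a fraction $1-(18/19)^2$ of customers, or 10.2%.

More precisely, let $D$ be a distribution over profiles. Let the concept $C$ assign to each profile its true binary rating of the target product, and let $f=\Pr_{x\in D}[C(x)=1]$. Profiles are compared on their ratings of the other products by an arbitrary function $\mathsf{dist}$. It might, for example, be derived from Pearson correlation or cosine similarity, with or without significance weighting.

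*Definition 2.1.* A *repetition attack* is a probability distribution $\pi$ on $\{0,1,2,\ldots\}$. The database is generated from $n\ge k$ *sources*. Each source independently receives a profile from $D$ and, independently of its profile, a *type* from $\pi$.

- A source of type 0 is genuine. It is entered once and labelled by $C$.
- A source of type $j\ge1$ is fake. It is entered $j$ times. Its copies are all labelled 1 with probability $\mu$, and otherwise are all labelled 0.

The attack has *rate at most* $\beta$ if

$$\sum_{j\ge1}j\pi_j\le b\,\pi_0,\qquad\text{where } b=\frac{\beta}{1-\beta}.\tag{1}$$

Condition (1) says that the expected number of fake entries is at most a fraction $\beta$ of the expected total. The *biased class noise* of OHKS is the case $\pi_1=\beta$, $\pi_0=1-\beta$. In their terminology, $\mu=1$ is a PUSH attack and $\mu=0$ is a NUKE attack.

A target customer is drawn independently from $D$, and the entries are ranked by their distance from her. Ties between sources are broken at random, keeping the copies of a source together. Let $y_i=1$ if the entry of rank $i$ is fake, and $y_i=0$ otherwise. We call $y=(y_1,\ldots,y_k)$ the *fake pattern*.

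Types are independent of profiles, so the types met on moving outwards from the target are independent draws from $\pi$. A draw of 0 appends a zero to the pattern, and a draw of $j\ge1$ appends $j$ ones. The distribution of $y$ therefore depends on $\pi$ alone.

To relate $y$ to accuracy, let $\Delta$ be the probability that $C$ gives one of the $k$ nearest sources a different rating from the target. This quantity does not depend on the attack. It is zero if $C$ is constant. For Euclidean distance it tends to zero as $k/n\to0$, provided the boundary of $C$ has probability zero. It takes the place of the assumption in OHKS that the learning curve has flattened.

## 3. ATTACK ANALYSIS

### 3.1 Optimal repetition

Suppose that the attacker needs $s$ of the $k$ votes, and let $r=k+1-s$. The attack is then a race, in which $s$ fake entries must appear before $r$ genuine ones.

One strategy is to enter every profile $s$ times. With the full budget, this means $\pi_0=s/(s+b)$ and $\pi_s=b/(s+b)$. It fails exactly when the $r$ nearest sources are all genuine. Other strategies use a larger number of smaller groups, or mix large groups with single entries that make up the shortfall. Appendix A proves that all of these are worse.

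**THEOREM 3.1 OPTIMAL REPETITION.** *Let $1\le s\le k$, $r=k+1-s$ and $0<\beta\le s/(k+1)$. For every repetition attack of rate at most $\beta$,*

$$\Pr\Big[\sum_{i=1}^k y_i\ge s\Big]\le 1-\Big(1+\frac bs\Big)^{-r}.$$

*Equality holds if and only if $\pi_0=s/(s+b)$ and $\pi_s=b/(s+b)$.*

Now take the majority vote, with $k=2r-1$ and $s=r$. Replacing every genuine neighbour's label by the target's true rating changes the prediction with probability at most $\Delta$. After this replacement, the error probability is

$$(1-f)\Pr[\text{at least } r\text{ fake neighbours vote }1]+f\Pr[\text{at least } r\text{ fake neighbours vote }0].$$

The two events are disjoint, and each implies $\sum y_i\ge r$. The first coincides with that event when $\mu=1$, and the second when $\mu=0$. Theorem 3.1 therefore gives the following.

**THEOREM 3.2 WORST-CASE ACCURACY.** *Let $k=2r-1$ and $0<\beta\le1/2$. For any $D$, $C$ and $\mathsf{dist}$, the supremum of the expected error of $k$-NN, over all $\mu$ and all repetition attacks of rate at most $\beta$, is within $\Delta$ of*

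$$\max\{f,1-f\}\cdot\Big(1-\big(1+b/r\big)^{-r}\Big).$$

The second factor equals $\beta$ at $k=1$, and increases strictly to $1-e^{-b}$. A restriction on $\beta$ is necessary: for any fixed $\beta>1/2$, unrepeated profiles win the vote with probability tending to 1.

### 3.2 Other attackers

Repetition works equally well on every population. One might expect that an attacker who knows $D$ and $\mathsf{dist}$ could always do better by designing the profiles. This is not so.

**THEOREM 3.3 NO BETTER GUARANTEE.** *Let $n\ge k$, $0<\beta<1$ and $\epsilon>0$. There is a finite metric space of profiles with the following property. Draw $n$ genuine users and a target independently and uniformly from the space. Add any list of at most $bn$ fake profiles from the space, fixed before these draws. Then the fake pattern is within total variation distance $k^2/n+\epsilon$ of the fake pattern of some repetition attack of rate at most $\beta$.*

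PROOF. Let $m=n+\lfloor bn\rfloor$. Take $N$ points, and give the pairs independent distances uniform on $[1,2]$. The triangle inequality holds automatically.

For a fixed set $A$ of at most $m$ points, the points outside $A$ rank the members of $A$ in independent, uniformly random orders. Apply Hoeffding's inequality and a union bound over the at most $mN^m$ ordered sets. For large $N$, this yields a choice of distances such that, for every such $A$, the order induced by a uniform point outside $A$ is within $\epsilon/2$ of uniform. Take $N$ so large that also, except with probability $\epsilon/2$, the genuine users and the target differ from one another and from the listed profiles.

Form an urn with a ball marked 0 for each genuine user, and a ball marked $j$ for each profile that is listed exactly $j$ times. Up to error $\epsilon$, the types of the $k$ nearest sources are drawn from this urn without replacement. Drawing with replacement changes their distribution by at most $k^2/n$. The composition of the urn satisfies (1). □

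Thus, for any rule that acts on the ranked votes, the best repetition attack achieves essentially the most that can be guaranteed across populations without sight of the database.

### 3.3 Numerical illustration

Table I evaluates the two formulae for the probability that fakes hold a majority, at $\beta=0.1$. At $k=15$, the neighbourhood size in the PTV stability experiments of OHKS, repetition multiplies this probability by about 3000.

*Table I. Probability of a fake majority at $\beta=0.1$.*

| $k$ | 1 | 3 | 5 | 15 | limit |
|---|---|---|---|---|---|
| No repetition | 0.1 | 0.028 | 0.0086 | 0.000034 | 0 |
| Optimal repetition | 0.1 | 0.1025 | 0.1034 | 0.1045 | 0.1052 |

### 3.4 Related work

Profile injection has been studied extensively by experiment, e.g. Mobasher et al. [2007]. Cannings et al. [2020] analyse $k$-NN under label noise that is independent between examples. For a given database, Jia et al. [2022] certify individual predictions against poisoning, Vartanian et al. [2022] show that finding an optimal attack is NP-hard, and Centurion et al. [2023] approximate the best label-flipping attack. These works do not treat the choice of multiplicities for sampled profiles.

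The closest mathematical results concern the conjectures of Feige and Samuels, recently settled by Fu et al. [2026] and Ling [2026]. They show that $r$ independent nonnegative variables with means at most 1 sum to at least $t\ge r+1$ with probability at most $1-(1-1/t)^r$. Applied to the numbers of fakes between successive genuine neighbours, this gives the bound $1-(1-b/s)^r$ when $b(r+1)\le s$. Subdividing those variables, which are infinitely divisible, improves it to $1-e^{-br/s}$. The limit in Table I can thus be obtained from known results. However, both bounds exceed that of Theorem 3.1 at every finite $k$, so they do not identify the optimal attack.

Our proof of Theorem 3.1 adapts the method of Vlassis and Thomas [2026], who compare a product distribution with a mixture of distributions on chains. Its overall plan follows Fu et al. [2026]. The perturbation of exponential sums in Lemma A.3 is a standard device [Bock et al. 1987; Székely and Bakirov 2003; Rinott et al. 2012].

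## 4. DEFENCE ANALYSIS

We now allow the recommender to count the votes differently. The attacker chooses $\pi$ knowing the rule.

### 4.1 Formal framework

A *voting rule* is a function $g:\{0,1\}^k\to\{0,1\}$ of the neighbours' labels, listed by rank, that is nondecreasing in each argument. A rule is *weighted* if $g(v)=1$ exactly when $\sum_i w_iv_i>1/2$, where the $w_i\ge0$ sum to 1.

*Definition 4.1.* The *vulnerability* of $g$ is

$$\mathsf{vul}(g,\beta)=\sup_\pi\ \max\big\{\Pr[g(y)=1],\ \Pr[g(\mathbf 1-y)=0]\big\},$$

where $\pi$ ranges over the repetition attacks of rate at most $\beta$.

The first probability is the error caused by pushing a product that nobody likes. The second is the error caused by nuking a product that everybody likes. By monotonicity, the expected error for any $C$ and $\mu$ is at most $\mathsf{vul}(g,\beta)+\Delta$. Theorem 3.1 shows that, for odd $k$ and $\beta\le1/2$, the majority vote has vulnerability at least $\beta$.

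### 4.2 Related work

Rank weights are usually chosen to control natural noise. Stone [1977] gives conditions for their consistency, and Samworth [2012] finds the weights that asymptotically minimise excess risk in smooth problems. Weights proportional to $1/i$ were used for nearest-neighbour resampling by Lall and Sharma [1996], and taking a majority of majorities is a classical idea. Our contribution concerns their optimality against repetition.

Berriaud and Wattenhofer [2025] and Berriaud et al. [2026] construct weights under which near-duplicates share their influence, using the distances among the stored points. Resnick and Sami [2007] limit a rater's influence using a record of past predictions. Our rules use neither kind of information, and see only the ranked votes.

### 4.3 Weighted rules

Informally, to occupy ranks $u$ to $v\gg u$ with one profile, the attacker needs about $v$ copies, and one of the first $u$ places. This has probability roughly $bu/v$. Since the price depends only on the ratio $v/u$, the defender should give little weight to every range of ranks whose ratio is bounded. Accordingly, set $w_i=0$ for $i>k$ and let

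$$\omega(w)=\max_{u\ge1}\sum_{u\le i<2u}w_i .$$

The three theorems below are proved in Appendix B.

**THEOREM 4.2 ROBUST WEIGHTS.** *For each $k$, let $g_k$ be a weighted rule with nonincreasing weights $w^{(k)}$. Then $\mathsf{vul}(g_k,\beta)\to0$ for every $\beta<1/2$ if and only if $\omega(w^{(k)})\to0$.*

Any such scheme with $w_1=O(1/k)$ fails this test, since half of its weight lies on ranks within a bounded factor of $k$. This includes uniform weights, linearly decreasing weights, and Samworth's weights in any fixed dimension. The *harmonic rule*, with $w_i$ proportional to $1/i$, passes the test, and has the best possible exponent.

**THEOREM 4.3 OPTIMAL WEIGHTS.** *Fix $0<\beta<1/2$, and let*

$$\gamma=\frac{1-2\beta}{2-2\beta}.$$

*As $k\to\infty$, the harmonic rule has vulnerability $k^{-\gamma+o(1)}$. The least vulnerability of any weighted rule on $k$ neighbours, with weights in any order, is also $k^{-\gamma+o(1)}$.*

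The exponent solves $\gamma+\beta(1-\gamma)=1/2$. In the attack that gives the lower bound, at most two heavily repeated profiles take a share $\gamma$ of the weight, and unrepeated profiles take nearly a share $\beta$ of the remainder.

### 4.4 General rules

A nonlinear rule can discard the contribution of the unrepeated profiles. Divide the ranks into blocks

$$B_l=\{2^l,\ldots,2^{l+1}-1\},\qquad l=0,1,2,\ldots$$

The *two-tier rule* takes a majority vote within each of the $\lfloor\log_2(k+1)\rfloor$ complete blocks, and then a majority vote of the blocks. Ties are resolved as 0.

**THEOREM 4.4 OPTIMAL RULES.** *Fix $0<\beta<1/2$. There are constants $K_1,K_2>0$ such that, for all large $k$, every voting rule $g$ on $k$ neighbours satisfies*

$$\mathsf{vul}(g,\beta)\ge k^{-1/2}\exp\big(K_1\sqrt{\ln k}\big),$$

*while the two-tier rule satisfies*

$$\mathsf{vul}(g,\beta)\le k^{-1/2}\exp\big(K_2\sqrt{\ln k}\big).$$

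Since $\gamma<1/2$, the two-tier rule improves on every weighted rule by a power of $k$. Neither it nor the harmonic rule needs to know $\beta$.

## 5. DISCUSSION

The exponential protection that $k$-NN enjoys under biased class noise depends on the attacker not repeating profiles. Once repetition is allowed, a majority vote is most robust at $k=1$. Large neighbourhoods become useful again when the vote is spread over many scales of rank, although the protection is then only polynomial in $k$.

The analysis has limits. Our lower bounds concern monotone rules that see only ranked votes. A system that inspects the profiles could merge exact copies, though it must then contend with slightly perturbed ones. Our upper bounds concern repetition attacks, and on a particular population an attacker who exploits its geometry may do more harm. The results of Section 4 are asymptotic, and we have not evaluated the rules on rating data.

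Two questions remain. First, spreading the vote over scales has a statistical price: harmonic weights have $\sum w_i^2$ of order $(\ln k)^{-2}$, against $1/k$ for uniform weights. We do not know the best compromise when genuine neighbours often disagree. Second, we have not determined the best constants $K_1$ and $K_2$ in Theorem 4.4.

## A. PROOF OF THEOREM 3.1

If the attack has no fakes there is nothing to prove. The claimed bound increases strictly with $b$, so we may assume that equality holds in (1). The hypothesis on $\beta$ gives $br\le s$.

In an infinite sequence of independent types, let $Y$ be the sum of the types before the first zero, and $X$ the sum before the $r$th zero. Then $X$ is a sum of $r$ independent copies of $Y$, and we must bound $\Pr[X\ge s]$.

A *schedule* is an infinite sequence $c=(c_1,c_2,\ldots)$ of positive integers. Let $\tau_1,\tau_2,\ldots$ be independent exponential variables of mean 1, and let $T>0$ be an independent *deadline*. Let $N$ be the largest $i\ge0$ with $c_1\tau_1+\cdots+c_i\tau_i\le T$. We say that $N$ entries are *completed*, and define the *yield*

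$$\mathcal Y(c,T)=c_1+\cdots+c_N.$$

A random schedule is always independent of the $\tau_i$ and the deadline. A *gamma deadline of order $t$* is a sum of $t$ independent exponential variables of mean $b$. We use the fact that convolutions of log-concave densities are log-concave [Prékopa 1973].

**LEMMA A.1.** *$Y$ is distributed as the yield of a random schedule with a gamma deadline of order 1.*

PROOF. Draw the entries independently, taking the value $j$ with probability $\pi_j(b+j)/b$. By equality in (1), these probabilities sum to $(1-\pi_0)+\pi_0=1$. The deadline is memoryless, so an entry $j$, once reached, is completed with probability $b/(b+j)$. Each step therefore adds $j$ to the yield with probability $\pi_j$, and ends the process with probability $\pi_0$. □

**LEMMA A.2.** *Let $c,c'$ be schedules and let $T,T'$ be independent gamma deadlines. There is a random schedule $c''$ such that $\mathcal Y(c'',T+T')$ is distributed as the sum of independent yields $\mathcal Y(c,T)+\mathcal Y(c',T')$.*

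PROOF. For $i,l\ge0$, let $\phi_i$ be the density of $Z_i=T-\sum_{h\le i}c_h\tau_h$, and let $\psi_l$ be the density of the independent variable $Z'_l=T'-\sum_{h\le l}c'_h\tau'_h$. For $i\ge1$,

$$\phi_i(z)=\frac1{c_i}\int_z^\infty\phi_{i-1}(t)\,e^{-(t-z)/c_i}\,dt.\tag{2}$$

This density is positive, Lipschitz and log-concave, and it vanishes at infinity. From (2),

$$\phi_{i-1}=\phi_i-c_i\phi_i'\ \text{ almost everywhere},\qquad \Pr[N=i-1]=c_i\phi_i(0).\tag{3}$$

The same statements hold for $\psi_l$ and the number $N'$ of completed entries of $c'$. For $(i,l)\ne(0,0)$, define

$$F_{i,l}=\int_{-\infty}^{\infty}\phi_i(z)\psi_l(-z)\,dz,\qquad G_{i,l}=\int_{-\infty}^{0}\phi_i(z)\psi_l(-z)\,dz,\qquad \theta_{i,l}=\frac{G_{i,l}}{F_{i,l}}.$$

The deadlines are positive, so $\theta_{0,l}=0$ and $\theta_{i,0}=1$.

Let $i,l\ge1$. By (3) and log-concavity, $\phi_{i-1}(z)/\phi_i(z)$ is nondecreasing in $z$, and $\psi_{l-1}(-z)/\psi_l(-z)$ is nonincreasing. Reweighting a density by a nondecreasing function cannot increase the probability of the negative half-line, and reweighting by a nonincreasing function cannot decrease it. Hence

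$$\theta_{i-1,l}\le\theta_{i,l}\le\theta_{i,l-1}.\tag{4}$$

Draw a single $U$ uniformly from $[0,1)$, and build $c''$ by merging the two schedules. In *state* $(i-1,l-1)$, we have used $i-1$ entries of $c$ and $l-1$ entries of $c'$. We next take $c'_l$ if $U<\theta_{i,l}$, and $c_i$ otherwise. By (4) and induction on $i+l$, state $(i-1,l-1)$ is visited exactly when

$$\theta_{i-1,l}\le U<\theta_{i,l-1}.$$

Write $a=c_i$ and $a'=c'_l$. Suppose that $c''$ visits this state and takes $a$ next. With $V=Z_{i-1}+Z'_{l-1}$, the deadline $T+T'$ expires in this state with probability

$$\mathsf E\big[\mathbf 1\{V\ge0\}e^{-V/a}\big]=aF_{i,l-1},$$

by (2). If $a'$ is taken next, the probability is $a'F_{i-1,l}$. The total probability of expiring in this state is therefore

$$\begin{aligned}P&=(\theta_{i,l-1}-\theta_{i,l})\,aF_{i,l-1}+(\theta_{i,l}-\theta_{i-1,l})\,a'F_{i-1,l}\\&=\big(aG_{i,l-1}-a'G_{i-1,l}\big)-\theta_{i,l}\big(aF_{i,l-1}-a'F_{i-1,l}\big).\end{aligned}$$

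Let $H(z)=\phi_i(z)\psi_l(-z)$. By (3), almost everywhere,

$$a\,\phi_i(z)\psi_{l-1}(-z)-a'\phi_{i-1}(z)\psi_l(-z)=(a-a')H(z)+aa'H'(z).$$

Integrating, the first bracket in the last expression for $P$ equals $(a-a')G_{i,l}+aa'H(0)$, and the second equals $(a-a')F_{i,l}$. Thus

$$P=aa'H(0)=\Pr[N=i-1]\cdot\Pr[N'=l-1].$$

The final state is therefore distributed as $(N,N')$, and it determines the yield. □

**LEMMA A.3.** *Let $T$ be a gamma deadline of order $r$, with $br\le s$. If $c_1,\ldots,c_m$ are positive reals with sum at least $s$, then*

$$\Pr\Big[\sum_{i=1}^m c_i\tau_i\le T\Big]\le 1-(1+b/s)^{-r},$$

*with equality only when $m=1$ and $c_1=s$.*

PROOF. Scaling the $c_i$ down strictly increases the probability, so assume that their sum is $s$. When $m=1$, the probability is $1-\mathsf E[e^{-T/s}]$, which is the stated value. When $m\ge2$, let $c_1$ be a largest coefficient. We show that transferring mass from $c_2$ to $c_1$ strictly increases the probability. Transferring all of $c_2$ and using induction on $m$ then proves the lemma.

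Let $V=\sum c_i\tau_i-T$. Let $p$ be the density of $V+c_1\tau+c_2\tau'$, where $\tau,\tau'$ are further independent unit exponentials. This variable is a linear combination of at least five independent unit exponentials. Call its coefficients $x_h$. They satisfy

$$\max_h x_h=c_1,\qquad \sum_h x_h=s-br+c_1+c_2 .$$

Its characteristic function is $\chi(t)=\prod_h(1-\mathrm ix_ht)^{-1}$, so $p$ is twice continuously differentiable. It is also positive and log-concave.

Applying $\partial/\partial c_1-\partial/\partial c_2$ to the characteristic function of $V$ gives $(c_1-c_2)(\mathrm it)^2\chi(t)$. By Fourier inversion,

$$\Big(\frac{\partial}{\partial c_1}-\frac{\partial}{\partial c_2}\Big)\Pr[V\le0]=(c_1-c_2)\,p'(0).$$

It remains to show that $p'(0)>0$. By log-concavity, it suffices to show that every mode $z^*$ of $p$ is positive.

Let $p_h$ be the density obtained from $p$ by adding one more independent exponential with coefficient $x_h$. Comparing characteristic functions gives

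$$zp(z)=\sum_h x_hp_h(z),\qquad x_hp_h'=p-p_h.$$

Differentiating the first identity and using the second gives $p+zp'=\sum_h(p-p_h)$. The numbers $\lambda_h=1-p_h(z^*)/p(z^*)$ therefore sum to 1. They are nonnegative, because $p_h$ is an average of translates of $p$. The first identity now gives

$$z^*=\sum_h x_h(1-\lambda_h)\ge\sum_h x_h-c_1=s-br+c_2>0.\qquad\square$$

We can now prove the theorem. Use Lemma A.1, and then apply Lemma A.2 $r-1$ times, conditioning on the schedules at each step. This shows that $X$ is distributed as $\mathcal Y(c,T)$, for a random schedule $c$ and a gamma deadline $T$ of order $r$. Given $c$, let $m$ be least with $c_1+\cdots+c_m\ge s$. The yield is at least $s$ exactly when $\sum_{i\le m}c_i\tau_i\le T$. Lemma A.3 gives the bound.

Equality requires $c_1=s$ almost surely. In that case $X$ never lies strictly between 0 and $s$. Hence $\pi_j=0$ for $0<j<s$, and $\Pr[X\ge s]=1-\pi_0^r$. It follows that $\pi_0=s/(s+b)$. Condition (1) now reads $\sum j\pi_j\le s(1-\pi_0)$, which excludes every $j>s$. Section 3.1 showed that the remaining attack attains the bound. □

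## B. PROOFS OF THEOREMS 4.2–4.4

Throughout, $\beta<1/2$ and $\xi$ denotes a draw from an attack $\pi$ of rate at most $\beta$. By (1), we have $\mathsf E[\xi]\le1$ and $\Pr[\xi\ne0]\le1/2$.

It is convenient to attach an independent draw $\xi_i$ to every rank $i\ge1$. Rank 1 is a *start*. If $i$ is a start and $\xi_i=0$, then $y_i=0$ and the next start is $i+1$. If $i$ is a start and $\xi_i\ge1$, then the ranks in $[i,i+\xi_i)$ are fake and the next start is $i+\xi_i$.

Whether $i$ is a start depends only on earlier draws, so this construction gives the correct distribution of $y$. Note that $\xi_i\ge1$ implies $y_i=1$, whether or not $i$ is a start.

### B.1 Upper bounds

Fix $0<\delta<1$. Call the block $B_l$ *bad* if it has an initial segment $J$ with

$$\sum_{i\in J}(y_i-\beta)\ge\delta2^l.$$

Let $R$ be the total number of bad blocks.

**LEMMA B.1.** *There is a constant $K$, depending only on $\delta$, such that $\Pr[R\ge x]\le2^{-x}e^{K\sqrt x}$ for all $x>1$.*

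PROOF. Let $\eta=\delta/2$ and $0<\sigma<1$. Call a rank $i\in B_l$ *long* if $\xi_i>\eta2^l$. For a long rank, the interval $[i,i+\xi_i)$ meets at most

$$t_i=2+\log_2(1+\xi_i/i)$$

blocks. Put $t_i=0$ for other ranks. Let $\Lambda_l=\sum_{i\in B_l}t_i$ and $A_l=\mathsf E[2^{\sigma\Lambda_l}]$.

A value $\xi$ makes rank $i$ long only if $i<M$, where $M=2\xi/\eta$. For such $i$ we have $1+\xi/i\le2M/i$. By independence,

$$\sum_l\ln A_l\le\sum_i\mathsf E\big[2^{\sigma t_i}-1\big]\le\mathsf E\Big[\sum_{i<M}4(2M/i)^\sigma\Big]\le\frac{8\,\mathsf E[M]}{1-\sigma}\le\frac{16}{\eta(1-\sigma)}.\tag{5}$$

To handle the shorter runs, define for $i\in B_l$

$$Z_i=\mathbf 1\{i\text{ is a start}\}\Big((1-\beta)\,\xi_i\,\mathbf 1\{\xi_i\le\eta2^l\}-\beta\,\mathbf 1\{\xi_i=0\}\Big).$$

Given the earlier draws, $Z_i$ has nonpositive mean by (1). Its conditional second moment is at most $v_l=1+\mathsf E[\xi^2\mathbf 1\{\xi\le\eta2^l\}]$.

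Let $I_l$ indicate that $\sum_{i\in J}Z_i\ge\eta2^l$ for some initial segment $J$ of $B_l$. Apply Kolmogorov's maximal inequality to the martingale part of these sums. Given the draws before $B_l$, it shows that $I_l=1$ with probability at most $p_l=v_l/(\eta^22^l)$. Summing the geometric series gives

$$\sum_l p_l\le\eta^{-2}\big(2+2\eta\,\mathsf E[\xi]\big)\le3\eta^{-2}.\tag{6}$$

Suppose that $B_l$ meets the interval of no long rank. A run entering it from an earlier block then has length at most $\eta2^l$. For every initial segment $J$,

$$\sum_{i\in J}(y_i-\beta)\le\eta2^l+\sum_{i\in J}Z_i.$$

Such a block can be bad only if $I_l=1$. Hence $R\le\sum_l(I_l+\Lambda_l)$.

Now $2^{\sigma(I_l+\Lambda_l)}\le2(2^{\sigma\Lambda_l}-1)+1+I_l$. Given the draws before $B_l$, the right side has expectation at most

$$2A_l-1+p_l\le A_l^2(1+p_l).$$

Conditioning block by block, and using (5) and (6), we obtain

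$$\mathsf E[2^{\sigma R}]\le\exp\Big(\frac{32}{\eta(1-\sigma)}+\frac3{\eta^2}\Big).$$

The lemma follows from Markov's inequality with $\sigma=1-1/\sqrt x$. □

*The two-tier rule.* Take $\delta=1/2-\beta$ and $L=\lfloor\log_2(k+1)\rfloor$. A block that votes wrongly is at least half fake, and so is bad. An error therefore requires $R\ge L/2$. Since $2^L>k/2$, Lemma B.1 gives the upper bound of Theorem 4.4.

*Nonincreasing weights.* An error requires $\sum w_iy_i\ge1/2$. Summation by parts on each block that is not bad shows that an error implies

$$\frac12-\beta\le\sum_i w_i(y_i-\beta)\le\delta\sum_l2^lw_{2^l}+(1-\beta)\sum_{B_l\text{ bad}}\ \sum_{i\in B_l}w_i.\tag{7}$$

Monotonicity of the weights gives $\sum_l2^lw_{2^l}\le2$. With $\delta=(1/2-\beta)/4$, inequality (7) forces $R\ge(1/2-\beta)/(2\omega(w))$. By Lemma B.1, the condition in Theorem 4.2 is sufficient.

*Harmonic weights.* Multiply (7) by $\sum_{i\le k}1/i$, which is at least $\ln k$, and use $\sum_{i\in B_l}1/i\le\ln2+2^{-l}$. An error implies

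$$(1/2-\beta)\ln k\le\delta(1+\log_2k)+(1-\beta)(R\ln2+2).$$

Since $(1-\beta)\ln 2>1/3$, it follows that $R\ge(\gamma-3\delta)\log_2k-6$. For $\delta<\gamma/3$, Lemma B.1 bounds the vulnerability by $k^{-\gamma+3\delta+o(1)}$. As $\delta$ can be arbitrarily small, the upper bound of Theorem 4.3 follows.

### B.2 Lower bounds

Call rank $i$ a *leap* if $\xi_i>i$. A *configuration* is a list of pairs of positive integers $(i_1,j_1),\ldots,(i_q,j_q)$, with $j_h>i_h$ and $i_h+j_h\le i_{h+1}$. It *occurs* if:

- $\xi_{i_h}=j_h$ for every $h$;
- no other rank is a leap; and
- no other rank $i$ satisfies $i<i_h<i+\xi_i$ for any $h$.

**LEMMA B.2.** *Distinct configurations occur on disjoint events. A configuration occurs with probability at least $4^{-q-1}\prod_h\pi_{j_h}$. Given that it occurs, all ranks in $\bigcup_h[i_h,i_h+j_h)$ are fake, and every other rank is fake with probability at least $\pi_1$.*

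PROOF. A configuration that occurs lists exactly the leaps and their values, which proves disjointness.

For each unlisted rank $i$, the definition forbids a set of values of $\xi_i$. This set contains neither 0 nor 1, so its probability $\rho_i$ is at most $1/2$. Moreover,

$$\sum_i\rho_i\le(q+1)\sum_{d\ge1}\Pr[\xi>d]\le q+1.$$

Since $1-\rho\ge4^{-\rho}$ on $[0,1/2]$, independence gives the probability bound.

No earlier run covers $i_h$, so $i_h$ is a start and its whole run is fake. An unlisted rank has $\xi_i=1$ with conditional probability $\pi_1/(1-\rho_i)\ge\pi_1$. □

Each attack below has $\pi_1=\beta'$ for some $0\le\beta'<\beta$, and has $\sum_{j\ge2}j\pi_j=\beta-\beta'$. Then $\mathsf E[\xi]=\beta$ and $\pi_0\ge1-\beta$, so (1) holds. We also use an elementary fact:

> (F) A variable with values in $[0,1]$ and mean at least $1/2+\epsilon$ exceeds $1/2$ with probability at least $2\epsilon$.

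*Necessity in Theorem 4.2.* Suppose that $\omega(w^{(k)})\ge\omega_0>0$ for infinitely many $k$. Choose $\beta'<\beta<1/2$ and $\epsilon>0$ with

$$\omega_0+\beta'(1-\omega_0)\ge1/2+\epsilon.$$

For each such $k$, take a range $[u,2u)$ of weight at least $\omega_0$. Put $\pi_1=\beta'$ and $\pi_{2u}=(\beta-\beta')/(2u)$. Each one-pair configuration $(i,2u)$ with $1\le i\le u$ covers this range. By Lemma B.2, one of them occurs with probability at least $(\beta-\beta')/32$. Given this, the expected fake weight is at least $1/2+\epsilon$. By (F), the vulnerability is at least $\epsilon(\beta-\beta')/16$. This completes the proof of Theorem 4.2. □

The remaining bounds use an attack spread over all scales. For $L\ge1$, put

$$\kappa=\frac{\beta-\beta'}L,\qquad \pi_1=\beta',\qquad \pi_{4^l}=\kappa4^{-l}\quad(1\le l\le L),\tag{8}$$

with the remaining probability on type 0. For $A\subseteq\{0,\ldots,L-1\}$, let $Q(A)$ be the set of ranks $\bigcup_{t\in A}[4^t,4^{t+1})$.

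**LEMMA B.3.** *Under the attack (8), there are pairwise disjoint events $\mathcal F_A$ with the following properties. If $A$ consists of $q$ maximal intervals of integers, then*

$$\Pr[\mathcal F_A]\ge\tfrac14(\kappa/8)^q\,4^{-|A|}.$$

*Given $\mathcal F_A$, all ranks in $Q(A)$ are fake, and every other rank is fake with probability at least $\beta'$.*

PROOF. For each maximal interval $\{t,\ldots,t'-1\}$ of $A$, choose a pair $(i,4^{t'})$ with $4^t/2<i\le4^t$. There are at least $4^t/2$ choices, and each covers $[4^t,4^{t'})$.

The next interval begins at $t'+1$ or later, so its chosen rank exceeds $2\cdot4^{t'}\ge i+4^{t'}$. The pairs therefore form a configuration, from which $A$ can be recovered. Let $\mathcal F_A$ be the event that one of these configurations occurs. On summing the bound of Lemma B.2 over the choices, each interval contributes a factor of at least $\kappa4^{t-t'}/2$. The remaining claims follow directly from Lemma B.2. □

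*The lower bound of Theorem 4.3.* Fix $\gamma<\gamma'<1$. Since $\gamma+\beta(1-\gamma)=1/2$, we can choose $\beta'<\beta$ and $\epsilon>0$ with

$$\gamma'+\beta'(1-\gamma')\ge1/2+\epsilon.$$

Let $L$ be least with $4^L>k$, and let $m=\lceil\gamma'L\rceil$.

Consider any weights. Averaging over the $L$ cyclic intervals of length $m$ in $\{0,\ldots,L-1\}$ gives one, $A$, for which $Q(A)$ has weight at least $m/L\ge\gamma'$. It consists of at most two ordinary intervals. Given $\mathcal F_A$, the expected fake weight is at least $1/2+\epsilon$. By Lemma B.3 and (F),

$$\mathsf{vul}(g,\beta)\ge\frac\epsilon2\Big(\frac{\beta-\beta'}{8L}\Big)^2 4^{-m}=k^{-\gamma'-o(1)}.$$

This bound does not depend on the weights. Letting $\gamma'$ decrease to $\gamma$ completes the proof of Theorem 4.3. □

*The lower bound of Theorem 4.4.* Let $m$ be least with $4^{2m}>k$, so that $4^m\le4\sqrt k$. Use (8) with $L=2m$ and $\beta'=0$. Let $q=\lfloor\sqrt{\beta m}/8\rfloor$, which is at least 1 for large $k$.

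Consider the sets $A\subseteq\{0,\ldots,2m-1\}$ of size $m$ that contain 0, and for which both $A$ and its complement $A^c$ consist of $q$ maximal intervals. Such a set is specified by two compositions of $m$ into $q$ parts, so there are $\binom{m-1}{q-1}^2$ of them.

For each such set, let $z_A\in\{0,1\}^k$ indicate the ranks in $Q(A)$. There are two cases.

- If $g(z_A)=1$, then on $\mathcal F_A$ we have $y\ge z_A$, and so $g(y)=1$.
- If $g(z_A)=0$, then on $\mathcal F_{A^c}$ we have $\mathbf 1-y\le z_A$, and so $g(\mathbf 1-y)=0$.

These events are pairwise disjoint. Also, $\binom{m-1}{q-1}=\frac qm\binom mq\ge\frac1m(m/q)^q$. Lemma B.3 therefore gives

$$\begin{aligned}2\,\mathsf{vul}(g,\beta)&\ge\binom{m-1}{q-1}^2\cdot\frac14\Big(\frac\beta{16m}\Big)^q4^{-m}\\&\ge\frac{4^{-m}}{4m^2}\Big(\frac{\beta m}{16q^2}\Big)^q\ \ge\ \frac{4^q}{16m^2\sqrt k}.\end{aligned}$$

Since $m=\Theta(\ln k)$ and $q=\Theta(\sqrt{\ln k})$, this completes the proof of Theorem 4.4. □
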